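\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A L\'evy--Khintchine Maximum Principle for Stackelberg Games of Linear BSDEs with a Nonconvex Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

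\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We prove a maximum principle for the leader in an open-loop Stackelberg game of backward stochastic differential equations (BSDEs) whose follower has a nonconvex cost. The state equation is linear with bounded random coefficients. The follower is unconstrained, the leader has a convex control domain, and ties are broken in the leader's favour. The follower's cost is smooth, coercive and quadratic in $z$, and its Hessian is uniformly positive modulo compact operators. His best responses may be degenerate and may form a continuum. The principle has Fritz John form, and its multiplier is a L\'evy triplet. The drift is the classical adjoint variable, the Gaussian part lives on the kernel of the follower's Hessian, and the L\'evy measure lives on his other best responses. For almost every perturbation of his initial cost in an $(n+1)$-parameter family, the principle holds in normal form at all equilibria that satisfy a rank condition. The normal form is sufficient under convexity and cannot be strengthened at first order. Every L\'evy triplet on $\R^n$ with bounded jumps is the only normalized multiplier of some game. In a consumption game, the jump term is nonzero for an open set of terminal wealth goals.

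\section{Introduction}

In a Stackelberg game the leader commits to a control, and the follower answers by solving his own control problem. The usual route to the leader's optimum is the \emph{first-order approach}: the follower is replaced by his Hamiltonian system, which becomes the leader's state equation. Yong \cite{Yong} treated stochastic linear-quadratic (LQ) games in this way. \O ksendal et al.\ \cite{OSU} and Bensoussan et al.\ \cite{BCS} obtained maximum principles for nonlinear games. Zhang and Zhang \cite{ZZ} allowed controlled diffusion and convex control domains.

Control of BSDEs was studied by Dokuchaev and Zhou \cite{DZ}, by Lim and Zhou \cite{LZ}, and with random coefficients by Sun and Wang \cite{SW}. Zheng and Shi \cite{ZS} formulated the general Stackelberg game of BSDEs, which is our starting point. They gave optimality conditions by the first-order approach and applied them to an LQ game and a consumption problem. Feng et al.\ \cite{FHH} added terminal perturbations and constraints.

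The first-order approach is justified when the follower's problem is convex. Otherwise his Hamiltonian system can have solutions that he would never choose, and the leader's optimum need not satisfy the resulting conditions. The question arises already in \cite{ZS}: the general initial cost there need not be convex, and the financial example contains a concave term $-G_iy(0)^2$.

For static problems this difficulty goes back to Mirrlees \cite{Mir}, who added one multiplier for each of finitely many nondegenerate competing responses; see also Araujo and Moreira \cite{AM}. Ye and Zhu \cite{YZ95} used the follower's value function as a constraint, and Ye \cite{Ye} did so for deterministic dynamics. That constraint always admits an abnormal multiplier, so a hypothesis such as partial calmness is needed to obtain any information. Ye and Zhu \cite{YZ10} and Ma et al.\ \cite{MYYZ} weakened this hypothesis by adjoining the follower's first- and second-order conditions. Ke et al.\ \cite{KYYZ} proved a version of it to be generic for a one-dimensional leader. Recently Li et al.\ \cite{LZZ} studied a different formulation of stochastic games, with a robust leader. We know of no maximum principle for a stochastic leader that covers degenerate or infinitely many best responses.

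Our approach rests on one observation. By the theorem of Courr\`ege \cite{Cou}, the linear functionals that are nonnegative on all smooth functions with a global minimum at a given point have L\'evy--Khintchine form. So the multiplier of the constraint ``the follower is at a global minimum'' should be a L\'evy triplet. We prove this for linear BSDEs, an unconstrained follower and optimistic equilibria, under assumptions (A1)--(A3) below. The contributions are as follows.

(1) If the follower's Hessian is uniformly positive modulo compact operators, then his problem becomes uniformly convex once $y(0)$ is frozen (Lemma \ref{lem:gamble}). His problem then reduces to a $C^3$ problem in at most $n$ variables (Theorem \ref{thm:follower}).

(2) Every local equilibrium satisfies a maximum principle of Fritz John type whose multiplier is a L\'evy triplet (Theorem \ref{thm:main}). Neither uniqueness of the best response, nor nondegeneracy, nor calmness is assumed. The normal form is sufficient under convexity of the leader's modified data (Theorem \ref{thm:suff}).

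(3) Under a rank condition, which is void at a nondegenerate best response, the normal form holds for almost every perturbation $\ip{\alpha}{y}+\beta|y|^2$, $\beta>0$, of the follower's initial cost (Theorem \ref{thm:normal}).

(4) The normal form is the strongest possible first-order condition, and every L\'evy triplet with bounded jumps is needed in some game (Theorem \ref{thm:sharp}).

Several tools are classical. The reduction in (1) is of Lyapunov--Schmidt type, as in Amann \cite{Ama}. In (2) we use John's rule for infinitely many inequalities \cite{John}. Before applying it we divide out a constraint that is always active, a step related to the immobile indices of Kostyukova et al.\ \cite{KTY}. In (3) we adapt Clarke's idea \cite{Cla} that monotone value functions are calm almost everywhere.

Section 2 states the game and the assumptions. Section 3 contains the general results. Section 4 specializes them to quadratic running costs, Section 5 solves a consumption game, and Section 6 lists what remains open.

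\section{Problem Formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Let $\LL^p$ be the space of progressively measurable processes with $\|\varphi\|_p^p=\E\int_0^T|\varphi|^pdt<\infty$. The letter $K$ denotes constants that may change from line to line.

The follower chooses $u_1\in\cU_1=\LL^2(\R^{m_1})$. The leader chooses $u_2$ in the set $\cU_2$ of processes in $\LL^2$ with values in a nonempty convex set $U\subset\R^{m_2}$. Given $\xi\in L^2(\mathcal F_T;\R^n)$ and $u=(u_1,u_2)$, the state solves
\begin{equation}\label{state}
-dy=[Ay+B_1u_1+B_2u_2+Cz]\,dt-z\,dW,\qquad y(T)=\xi .
\end{equation}
Here $C(t)$ is a linear map from $\R^{n\times d}$ to $\R^n$, with adjoint $C^*$. Write $\theta=(y,u_1,u_2)$. The costs are
\begin{equation}\label{costs}
\begin{aligned}
J_1(u)&=\E\int_0^T\big[L_1(t,\theta)+\tfrac12\ip{S(t)z}{z}\big]dt+h_1(y(0)),\\
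J_2(u)&=\E\int_0^TL_2(t,\theta,z)\,dt+h_2(y(0)).
\end{aligned}
\end{equation}
The functions $L_i$ may be random, and are progressively measurable. We assume the following, for some $\delta>0$.

\medskip
\noindent{\bf (A1)} The coefficients $A,B_1,B_2,C$ are bounded and progressively measurable. The symmetric matrix $S(\cdot)$ is deterministic and Lipschitz. Further:
\begin{itemize}
\item $L_1$ is $C^3$ in $\theta$ with bounded second and third derivatives, $L_1(\cdot,0)\in\LL^1$, $L_{1\theta}(\cdot,0)\in\LL^2$, and $L_{1u_1u_1}\ge\delta I$ when $u_2\in U$;
\item $L_2$ is $C^1$ in $(\theta,z)$, $L_2(\cdot,0,0)\in\LL^1$, and $|\nabla L_2|\le K(|\theta|+|z|)+g_0$ with $g_0\in\LL^2$;
\item $h_1\in C^3(\R^n)$ and $h_2\in C^1(\R^n)$.
\end{itemize}

We identify a direction $\eta\in\cU_1$ of the follower with the pair $(\eta,0)$. The symbols $D^kJ_1$ denote directional derivatives.

\medskip
\noindent{\bf (A2)} For every $u\in\cU_1\times\cU_2$ and every weakly null sequence of unit vectors $\eta_i\in\cU_1$, we have $\liminf_iD^2J_1(u)[\eta_i,\eta_i]\ge\delta$.

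\medskip
\noindent{\bf (A3)} $J_1(u)\to\infty$ as $\|u_1\|_2\to\infty$, uniformly for $u_2$ in bounded subsets of $\cU_2$.

\medskip
Assumption (A2) says that the essential spectrum of the follower's Hessian lies in $[\delta,\infty)$. It holds for \emph{every} $h_1$ if $S\ge0$ and $L_1-\frac\delta2|u_1|^2$ is convex in $(y,u_1)$.

\begin{definition}
Let $\cB(u_2)$ be the set of global minimizers of $J_1(\cdot,u_2)$. A pair $u\in\cU_1\times\cU_2$ is \emph{feasible} if $u_1\in\cB(u_2)$. An \emph{equilibrium} is a feasible pair that minimizes $J_2$ among all feasible pairs. A \emph{local equilibrium} minimizes $J_2$ among the feasible pairs in some $\LL^2$-neighbourhood of itself.
\end{definition}

For a direction $\varphi=(\varphi_1,\varphi_2)\in\LL^2$, let $(y^\varphi,z^\varphi)$ solve \eqref{state} with controls $\varphi$ and $\xi=0$. Put $\theta^\varphi=(y^\varphi,\varphi_1,\varphi_2)$. The standard estimates \cite{EPQ} give, for $p=2,4$ and $t\le s$,
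\begin{equation}\label{est}
\E\Big[\sup_t|y^\varphi|^p+\Big(\int_0^T|z^\varphi|^2dt\Big)^{p/2}\Big]\le K\|\varphi\|_p^p,\qquad
\E_t|y^\varphi(s)|^2\le K\,\E_t\int_t^T|\varphi|^2dr .
\end{equation}
If $dx=(A^\top x+f_1)dt+(C^*x+f_2)dW$ with $f_1,f_2\in\LL^2$, then It\^o's formula gives
\begin{equation}\label{dual}
\ip{x(0)}{y^\varphi(0)}+\E\int_0^T\big[\ip{f_1}{y^\varphi}+\ip{f_2}{z^\varphi}\big]dt=\E\int_0^T\ip{x}{B_1\varphi_1+B_2\varphi_2}dt .
\end{equation}
By (A1) and \eqref{est}, both costs are $C^1$ on $\LL^2$. The form $D^2J_1(u)$ is bounded on $\LL^2\times\LL^2$, and $D^3J_1(u)$ is bounded on $\LL^4\times\LL^4\times\LL^2$. Finally, define
\[
Y:\cU_1\to\R^n,\quad Y\eta=y^\eta(0),\qquad \cN=\ker Y,\qquad \cX=Y(\cU_1).
\]

\section{The general problem}

\subsection{Optimization for the follower}

For $u,u'\in\cU_1\times\cU_2$ with corresponding processes $\theta,\theta'$, put
\[
\Lambda_{u,u'}=\int_0^1L_{1\theta\theta}(t,\theta+r(\theta'-\theta))\,dr,\qquad
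Q_{u,u'}(\varphi,\psi)=\E\int_0^T\big[\ip{\Lambda_{u,u'}\theta^\varphi}{\theta^\psi}+\ip{Sz^\varphi}{z^\psi}\big]dt .
\]
We write one index when $u=u'$. For $\psi\in\cN$ the initial cost drops out, so
\begin{equation}\label{meanvalue}
D^2J_1(u)[\varphi,\psi]=Q_u(\varphi,\psi),\qquad DJ_1(u')[\psi]-DJ_1(u)[\psi]=Q_{u,u'}(u'-u,\psi).
\end{equation}

The first lemma uses a feature of backward systems. The follower can multiply his future control by the outcome of a quick coin toss, and this hardly changes the earlier values of $y$.

\begin{lemma}\label{lem:gamble}
Under {\rm (A1)}, assumption {\rm (A2)} is equivalent to
\begin{equation}\label{fibre}
Q_u(\eta,\eta)\ge\delta\|\eta\|_2^2\qquad\text{for all }\eta\in\cN,\ u\in\cU_1\times\cU_2 .
\end{equation}
In that case, for $\Lambda=\Lambda_{u,u'}$, every $\eta\in\cU_1$ and every $t\in(0,T)$, almost surely
\begin{equation}\label{cond}
\ip{S(t)y^\eta(t)}{y^\eta(t)}+\E_t\int_t^T\big[\ip{\Lambda\theta^\eta}{\theta^\eta}+\ip{Sz^\eta}{z^\eta}\big]ds\ge\delta\,\E_t\int_t^T|\eta|^2ds .
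\end{equation}
\end{lemma}

\begin{proof}
Since $\cN$ has finite codimension, the distance of a weakly null sequence from $\cN$ tends to zero. So \eqref{fibre} implies (A2).

Conversely, let $\eta\in\cN$, $\zeta_\varepsilon=\operatorname{sgn}W_1(\varepsilon)$ and $\eta_\varepsilon=\zeta_\varepsilon\eta1_{(\varepsilon,T]}$. For integrable $\Xi$ we have $\E[\zeta_\varepsilon\Xi]=\E[\zeta_\varepsilon(\E_\varepsilon\Xi-\E\Xi)]\to0$. Hence $\eta_\varepsilon\to0$ weakly, while $\|\eta_\varepsilon\|_2\to\|\eta\|_2$. On $[\varepsilon,T]$ the state of $\eta_\varepsilon$ is $\zeta_\varepsilon(y^\eta,z^\eta)$. On $[0,\varepsilon]$ it tends to zero, because $y^\eta(\varepsilon)\to Y\eta=0$ in $L^2$. Thus $D^2J_1(u)[\eta_\varepsilon,\eta_\varepsilon]\to Q_u(\eta,\eta)$, and (A2) gives \eqref{fibre}. By averaging, \eqref{fibre} also holds for $Q_{u,u'}$.

For \eqref{cond}, take $G\in\mathcal F_t$, $\zeta_\varepsilon=\operatorname{sgn}(W_1(t)-W_1(t-\varepsilon))$ and $\eta_\varepsilon=\zeta_\varepsilon1_G\eta1_{(t,T]}$. Its state $(y_\varepsilon,z_\varepsilon)$ equals $\zeta_\varepsilon1_G(y^\eta,z^\eta)$ on $[t,T]$ and is bounded uniformly in $\varepsilon$ by \eqref{est}. With $\Xi=1_Gy^\eta(t)$,
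\[
y_\varepsilon(t-\varepsilon)=\E_{t-\varepsilon}\big[\zeta_\varepsilon(\Xi-\E_{t-\varepsilon}\Xi)\big]+O(\sqrt\varepsilon)\to0\quad\text{in }L^2 .
\]
Therefore $Y\eta_\varepsilon\to0$ and $\E\int_0^t|y_\varepsilon|^2ds\to0$. It\^o's formula for $\ip{Sy_\varepsilon}{y_\varepsilon}$ then gives
\[
\E\int_0^t\ip{Sz_\varepsilon}{z_\varepsilon}ds\to\E\ip{S(t)\Xi}{\Xi}.
\]
So $Q_{u,u'}(\eta_\varepsilon,\eta_\varepsilon)$ tends to the integral over $G$ of the left side of \eqref{cond}. As $Y\eta_\varepsilon\to0$, the limit is at least $\delta\,\E[1_G\int_t^T|\eta|^2ds]$.
\end{proof}

From now on (A1)--(A3) are in force. The third derivative of $J_1$ is not defined on $\LL^2$, so we need higher integrability of the follower's linearized response.

\begin{lemma}\label{lem:L4}
Let $p\in\{2,4\}$, $w,F\in\LL^p$ and $\eta\in\cU_1$. If
\begin{equation}\label{lin}
Q_{u,u'}((\eta,w),\psi)+\E\int_0^T\ip{F}{\theta^\psi}dt=0\qquad\text{for all }\psi\in\cN,
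\end{equation}
then $\|\eta\|_p\le K(|Y\eta|+\|w\|_p+\|F\|_p)$, with $K$ independent of $u,u'$.
\end{lemma}

\begin{proof}
By \eqref{dual} with $x(0)=0$, $f_1=0$ and $f_2=Sz^{(0,w)}$, we can write $Q_{u,u'}((0,w),\psi)=\E\int_0^T\ip{F'}{\theta^\psi}dt$ with $\|F'\|_p\le K\|w\|_p$. So we may assume $w=0$. For $p=2$, test \eqref{lin} with the orthogonal projection of $\eta$ on $\cN$ and use \eqref{fibre}.

Let $p=4$ and write $(y,z,\theta)=(y^\eta,z^\eta,\theta^\eta)$. As a functional of $\psi\in\cU_1$, the left side of \eqref{lin} equals $-\ip{x_0}{Y\psi}$ for some $x_0\in\cX$ with $|x_0|\le K(|Y\eta|+\|F\|_2)$. Let $(G^y,G^1,G^2)$ be the components of $\Lambda_{u,u'}\theta+F$, and let
\[
dx=(A^\top x+G^y)dt+(C^*x+Sz)dW,\qquad x(0)=x_0 .
\]
Then \eqref{dual} gives $B_1^\top x+G^1=0$. Since $L_{1u_1u_1}\ge\delta I$, it follows that $|\eta|\le K(|x|+|y|+|F|)$.

Put
\[
\tilde x=x-Sy,\qquad N_t^2=\E_t\int_t^T|\eta|^2ds,\qquad \Phi_t^2=\E_t\int_0^T|F|^2ds .
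\]
By It\^o's formula for $\ip xy$ on $[t,T]$, the left side of \eqref{cond} equals $-\ip{\tilde x(t)}{y(t)}-\E_t\int_t^T\ip F\theta ds$. With \eqref{est} this gives $\delta N_t^2\le K(|\tilde x(t)|+\Phi_t)N_t$. Hence
\begin{equation}\label{decouple}
|x|+|y|\le K(|\tilde x|+\Phi),\qquad |\eta|\le K(|\tilde x|+\Phi+|F|).
\end{equation}
The first bound holds for all $t$ simultaneously, by continuity. Doob's inequality gives $\E\sup_t\Phi_t^4\le K\|F\|_4^4$.

The diffusion coefficient of $\tilde x$ is $C^*x$, which does not contain $z$. Its drift is bounded by $K(|\tilde x|+\Phi+|F|+|z|)$. Let $\tau=t\wedge\inf\{s:|\tilde x(s)|\ge l\}$ and $\phi(t)=\E\sup_{s\le\tau}|\tilde x(s)|^4<\infty$. Apply It\^o's formula to $|y|^2$ on $[0,\tau]$, square, and use \eqref{decouple}. After the usual localization we get
\[
\E\Big(\int_0^\tau|z|^2ds\Big)^2\le K\,\E\Big[\sup_{s\le\tau}|y|^4+\int_0^\tau|\eta|^4ds\Big]\le K\big(\phi(t)+\|F\|_4^4\big).
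\]
Do the same for $|\tilde x|^2$, using $|\tilde x||z|\le\varepsilon|z|^2+\varepsilon^{-1}|\tilde x|^2$. This gives
\[
\phi(t)\le K_\varepsilon\Big(|\tilde x(0)|^4+\|F\|_4^4+\int_0^t\phi(s)ds\Big)+K\varepsilon^2\,\E\Big(\int_0^\tau|z|^2ds\Big)^2 .
\]
For small $\varepsilon$ the multiple of $\phi(t)$ coming from the last term is absorbed. Gronwall's inequality, the limit $l\to\infty$ and \eqref{decouple} finish the proof.
\end{proof}

Fix $\bar u_2\in\cU_2$ and bounded processes $w_1,\dots,w_N\in\cU_2-\bar u_2$. Let $\Delta=\{s\in\R_+^N:\sum s_i\le1\}$ and $u_2^s=\bar u_2+\sum s_iw_i$. By \eqref{fibre}, for $a=(c,s)\in\cX\times\Delta$ the function $J_1(\cdot,u_2^s)$ has a unique minimizer $u_1(a)$ on $\{Yu_1=c\}$. Put
\[
u(a)=(u_1(a),u_2^s),\qquad j_i(a)=J_i(u(a)).
\]
Then $DJ_1(u(a))$ vanishes on $\cN$. Derivatives in $a$ are taken relative to $\cX\times\Delta$.

\begin{theorem}\label{thm:follower}
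\begin{itemize}
\item[(i)] The map $a\mapsto u(a)-u(0)$ is Lipschitz and $C^1$ into $\LL^4$, and $C^2$ into $\LL^2$.
\item[(ii)] We have $j_1\in C^3$ and $j_2\in C^1$. For all $\eta\in\cU_1$ and $\sigma\in\R^N$,
\begin{equation}\label{envelope}
DJ_1(u(a))\big[(\eta,\textstyle\sum\sigma_iw_i)\big]=Dj_1(a)[(Y\eta,\sigma)] .
\end{equation}
\item[(iii)] $j_1(c,s)\to\infty$ as $|c|\to\infty$, uniformly in $s$. The set $\cB(u_2^s)$ is nonempty and consists of the controls $u_1(c,s)$ for which $c$ minimizes $j_1(\cdot,s)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We write $a$ for $u(a)$ in the indices of $Q$ and $\Lambda$. By \eqref{meanvalue}, $Q_{a,a'}(u(a')-u(a),\cdot)$ vanishes on $\cN$. So Lemma \ref{lem:L4} gives the Lipschitz bound. In particular, $\Lambda_{a,a'}$ and $\Lambda_{a'}$ tend to $\Lambda_a$ boundedly and in measure as $a'\to a$.

We use the Lax--Milgram lemma twice. For $\varrho=(\gamma,\sigma)$, let $\varphi_a(\varrho)=(\eta,\sum\sigma_iw_i)$ be determined by $Y\eta=\gamma$ and $Q_a(\varphi_a(\varrho),\cdot)=0$ on $\cN$. Let $\cR_{a,a'}F$ be the solution $\eta\in\cN$ of \eqref{lin} with $w=0$. By Lemma \ref{lem:L4}, $\varphi_a(\varrho)\in\LL^4$, and the operators $\cR_{a,a'}$ are uniformly bounded on $\LL^2$ and on $\LL^4$. Subtracting the defining equations gives
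\begin{align*}
u(a')-u(a)-\varphi_a(a'-a)&=\cR_{a,a'}\big[(\Lambda_{a,a'}-\Lambda_a)\theta^{\varphi_a(a'-a)}\big],\\
\varphi_{a'}(\varrho)-\varphi_a(\varrho)&=\cR_{a'}\big[(\Lambda_{a'}-\Lambda_a)\theta^{\varphi_a(\varrho)}\big],\\
\cR_{a'}F-\cR_aF&=\cR_{a'}\big[(\Lambda_{a'}-\Lambda_a)\theta^{\cR_aF}\big].
\end{align*}
The map $\varphi_a$ is linear on a finite-dimensional space. So the first two identities and dominated convergence show that $u(\cdot)-u(0)$ is $C^1$ into $\LL^4$, with derivative $\varphi_a$. The third shows that $\cR_a$ is strongly continuous in $a$.

Since $L_{1\theta\theta\theta}$ is bounded and continuous, $a\mapsto\Lambda_a$ is $C^1$ into $\LL^4$. The second identity now shows that $\varphi_a(\varrho)$ is differentiable in $\LL^2$. Its derivative in the direction $\varrho'$ is $\cR_a\big[L_{1\theta\theta\theta}[\theta^{\varphi_a(\varrho')},\theta^{\varphi_a(\varrho)}]\big]$, which is continuous in $a$.

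(ii) The chain rule gives $Dj_i(a)[\varrho]=DJ_i(u(a))[\varphi_a(\varrho)]$. For $\varrho=(Y\eta,\sigma)$, the directions $\varphi_a(\varrho)$ and $(\eta,\sum\sigma_iw_i)$ differ by an element of $\cN$. This proves \eqref{envelope}. For fixed $\psi\in\LL^2$, part (i) shows that $a\mapsto DJ_1(u(a))[\psi]$ is $C^2$, with second derivative
\begin{equation}\label{chain}
D^3J_1(u(a))[Du(a),Du(a),\psi]+D^2J_1(u(a))[D^2u(a),\psi].
\end{equation}
Hence $j_1\in C^3$.

(iii) This follows from (A3) and the definition of $j_1$.
\end{proof}

Now let $\bar u=(\bar u_1,\bar u_2)$ be feasible. We translate $c$ so that $u(0)=\bar u$, and put
\[
\chi(c)=u_1(c,0)-\bar u_1,\qquad \cD=\cB(\bar u_2)-\bar u_1,\qquad \cK=\{e\in\cU_1:D^2J_1(\bar u)[e,\cdot]=0\text{ on }\cU_1\}.
\]
Then $Y\chi(c)=c$. The set $\cD$ is compact in $\LL^4$, and $\|\eta\|_4\le K\|\eta\|_2$ on $\cD$. Differentiating \eqref{envelope} gives
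\begin{equation}\label{hess}
D^2J_1(\bar u)\big[\chi'(0)\gamma,(\eta,\textstyle\sum\sigma_iw_i)\big]=D^2j_1(0)[(\gamma,0),(Y\eta,\sigma)].
\end{equation}
Every $e\in\cK$ satisfies $e=\chi'(0)Ye$, by the definition of $\varphi_0$. Therefore $\cK=\chi'(0)\ker j_{1cc}(0)$. In particular $\cK\subset\LL^4$ and $\dim\cK\le n$.

\subsection{Optimization for the leader}

\begin{definition}
A \emph{L\'evy triplet} $(v,\Sigma,\Pi)$ at a feasible pair $\bar u$ consists of a drift $v\in\cU_1$, a covariance $\Sigma=\sum_{i=1}^ne_i\otimes e_i$ with $e_i\in\cK$, and a positive Borel measure $\Pi$ on $\cD\setminus\{0\}$ with $\int\|\eta\|_2^2\,\Pi(d\eta)<\infty$. Its generator acts on functionals $J$ by
\begin{equation}\label{generator}
\cL J(u)=DJ(u)[v]+\frac12\sum_iD^2J(u)[e_i,e_i]+\int\big(J(u+\eta)-J(u)-DJ(u)[\eta]\big)\Pi(d\eta).
\end{equation}
\end{definition}

The measure $\Pi$ may have infinite mass. At a global minimum in $u_1$, the first term of \eqref{generator} vanishes and the other two are nonnegative. Thus
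\begin{equation}\label{positive}
\cL J_1(u)\ge0\quad\text{for every feasible }u,\qquad \cL J_1(\bar u)=0 .
\end{equation}

For a function $f$ of $\theta$, define the pointwise operator
\[
\cL_tf(\theta)=f_\theta(\theta)\theta^v(t)+\frac12\sum_if_{\theta\theta}(\theta)[\theta^{e_i}(t),\theta^{e_i}(t)]
+\int\big(f(\theta+\theta^\eta(t))-f(\theta)-f_\theta(\theta)\theta^\eta(t)\big)\Pi(d\eta),
\]
using a version of $\theta^\eta(t,\omega)$ that is jointly measurable in $(\eta,t,\omega)$. For functions on $\R^n$, define $\cL^0$ in the same way with $Yv$, $Ye_i$, $Y\eta$. Since the state equation is linear, Fubini's theorem gives
\begin{equation}\label{LJ}
\cL J_1(u)=\E\int_0^T\big[\cL_tL_1(t,\theta)+\ip{Sz^v}{z}\big]dt+\cL^0h_1(y(0))+\text{const}.
\end{equation}
The function $\cL_tL_1$ is $C^1$ in $\theta$. Its gradient is bounded by $K(|\theta^v|+\sum|\theta^{e_i}|^2+\int|\theta^\eta|^2\Pi(d\eta))$, which lies in $\LL^2$ by the $\LL^4$ bounds above. So $\cL J_1$ is a cost of the same type as $J_2$.

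For $\lambda\ge0$, the leader's Hamiltonian and modified initial cost are
\begin{equation}\label{H}
\begin{aligned}
H(t,\theta,z,q)&=\ip{q}{Ay+B_1u_1+B_2u_2+Cz}+\lambda L_2(t,\theta,z)-\cL_tL_1(t,\theta)-\ip{Sz^v}{z},\\
h(y)&=\lambda h_2(y)-\cL^0h_1(y).
\end{aligned}
\end{equation}
A bar denotes evaluation along $\bar u$ and its state. The adjoint equation is the linear SDE
\begin{equation}\label{adjoint}
dq=\bar H_y\,dt+\bar H_z\,dW,\qquad q(0)=\nabla h(\bar y(0)).
\end{equation}

\begin{theorem}[Necessary conditions]\label{thm:main}
Let {\rm (A1)--(A3)} hold and let $\bar u$ be a local equilibrium. Then there are a number $\lambda\ge0$ and a L\'evy triplet $(v,\Sigma,\Pi)$ at $\bar u$, not all zero, such that the solution of \eqref{adjoint} satisfies
\begin{equation}\label{MP}
\bar H_{u_1}(t)=0,\qquad \ip{\bar H_{u_2}(t)}{u_2-\bar u_2(t)}\ge0\quad\text{for all }u_2\in U,\qquad\text{a.e., a.s.}
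\end{equation}
\end{theorem}

We call such a nonzero $(\lambda,v,\Sigma,\Pi)$ a \emph{multiplier}. It is \emph{normal} if $\lambda>0$, and then it can be scaled to $\lambda=1$. By \eqref{dual} and \eqref{LJ},
\begin{equation}\label{gradient}
D(\lambda J_2-\cL J_1)(\bar u)[(\eta,w)]=\E\int_0^T\big[\ip{\bar H_{u_1}}{\eta}+\ip{\bar H_{u_2}}{w}\big]dt .
\end{equation}

The proof uses a finite-dimensional multiplier rule. For $f\in C^2(\cX)$, $\rho\ge0$ and a unit vector $e\in\cX$, put
\[
f^\sharp(\rho,e)=\int_0^1(1-r)f''(r\rho e)[e,e]\,dr=
\begin{cases}\rho^{-2}\big(f(\rho e)-f(0)-\rho f'(0)e\big),&\rho>0,\\ \frac12f''(0)[e,e],&\rho=0.\end{cases}
\]

\begin{lemma}\label{lem:rule}
Let $j_1\in C^3(\cX\times\Delta)$ and $j_2\in C^1(\cX\times\Delta)$ be any functions such that $j_1(c,s)\to\infty$ as $|c|\to\infty$, uniformly in $s$. Suppose that $0$ is a local minimizer of $j_2$ on $\{(c,s):c\text{ minimizes }j_1(\cdot,s)\}$. Let $M_0$ be the zero set of $j_1(\cdot,0)^\sharp$, which is compact. Then there are $\lambda\ge0$, $b\in\cX$ and a positive measure $\mu$ on $M_0$, with $\lambda+|b|+\mu(M_0)=1$, such that the functional $\ell f=f'(0)b+\int f^\sharp d\mu$ satisfies
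\begin{equation}\label{rule}
\lambda Dj_2(0)[\varrho]\ge\ell\big(Dj_1(\cdot,0)[\varrho]\big)\qquad\text{for all }\varrho\in\cC:=\cX\times\R_+^N .
\end{equation}
\end{lemma}

\begin{proof}
Choose $R$ so that all minimizers of all the functions $j_1(\cdot,s)$ have norm at most $R-1$. Let $M=\{(\rho,e):0\le\rho\le R,\ |e|=1\}$. For $m\in M$ and $a=(c,s)$ put $g(m;a)=j_1(c+\cdot,s)^\sharp(m)$. Both $g$ and its derivative $Dg$ in $a$ are jointly continuous. For $|c|\le1$,
\begin{equation}\label{equiv}
c\text{ minimizes }j_1(\cdot,s)\iff j_{1c}(a)=0\ \text{ and }\ g(\cdot\,;a)\ge0\text{ on }M .
\end{equation}

Let $\mathsf T=Dj_{1c}(0)$. If the convex cone $\mathsf T\cC$ is not all of $\cX$, take a unit vector $b$ with $\ip{b}{\mathsf T\varrho}\le0$ on $\cC$, and take $\lambda=0$, $\mu=0$.

Suppose $\mathsf T\cC=\cX$. Choosing preimages of the basis vectors and of their negatives gives a continuous, positively homogeneous map $P:\cX\to\cC$ with $\mathsf TP=\mathrm{id}$. We claim that no $\varrho\in\cC$ satisfies
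\begin{equation}\label{descent}
\mathsf T\varrho=0,\qquad Dj_2(0)[\varrho]<0,\qquad Dg(\cdot\,;0)[\varrho]>0\text{ on }M_0 .
\end{equation}
Given such a $\varrho$, the map $\gamma\mapsto\gamma-j_{1c}(\varepsilon\varrho+P\gamma)$ is $o(\varepsilon)$ on the ball $|\gamma|\le\varepsilon$. By Brouwer's theorem it has a fixed point for small $\varepsilon$. So there is $a_\varepsilon=\varepsilon\varrho+o(\varepsilon)$ in $\cX\times\Delta$ with $j_{1c}(a_\varepsilon)=0$. Uniformly on $M$,
\[
g(m;a_\varepsilon)=g(m;0)+\varepsilon Dg(m;0)[\varrho]+o(\varepsilon).
\]
On a neighbourhood of $M_0$ this is positive for small $\varepsilon$, by \eqref{descent}. Outside that neighbourhood it is positive because $g(\cdot\,;0)$ is bounded away from zero. Thus $a_\varepsilon$ is feasible by \eqref{equiv}, and $j_2(a_\varepsilon)<j_2(0)$. This contradiction proves the claim.

Consider the convex set
\[
\big\{\big(\mathsf T\varrho,\ Dj_2(0)[\varrho]+r,\ f-Dg(\cdot\,;0)[\varrho]\big):\varrho\in\cC,\ r>0,\ f\in C(M_0),\ f>0\big\}
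\]
in $\cX\times\R\times C(M_0)$. It does not contain $0$, and the choice $\varrho=P\gamma$ shows that it has interior points. By the Hahn--Banach and Riesz theorems, some nonzero functional $(-b,\lambda,\mu)$ is nonnegative on it. This forces $\lambda\ge0$ and $\mu\ge0$. Since $Dg(\cdot\,;0)[\varrho]=(Dj_1(\cdot,0)[\varrho])^\sharp$, letting $r,f\to0$ gives \eqref{rule}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: one multiplier for all directions.} By Theorem \ref{thm:follower}, Lemma \ref{lem:rule} applies to each finite family $w_1,\dots,w_N$. The set $M_0$ does not depend on the family, and the normalized triples $(\lambda,b,\mu)$ form a weak$^*$ compact set. Condition \eqref{rule} is closed. By linearity it splits into a condition for $\varrho\in\cX\times\{0\}$ and one condition for each $w_i$ separately. By the finite intersection property, one triple satisfies \eqref{rule} for all families.

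\emph{Step 2: the triplet.} Let $\nu$ be the image of $\rho^{-2}1_{\{\rho>0\}}\mu$ under $(\rho,e)\mapsto\rho e$, and write $\int_{\{\rho=0\}}e\otimes e\,d\mu=\sum_{i=1}^n\gamma_i\otimes\gamma_i$. Then
\[
\ell f=f'(0)b+\frac12\sum_if''(0)[\gamma_i,\gamma_i]+\int\big(f(c)-f(0)-f'(0)c\big)\nu(dc).
\]
By the definition of $M_0$, the measure $\nu$ is carried by the nonzero minimizers of $j_1(\cdot,0)$. Since $j_{1cc}(0)\ge0$, each $\gamma_i$ lies in $\ker j_{1cc}(0)$.

By \eqref{fibre} there is a unique $v_0\in\cN$ with $D^2J_1(\bar u)[v_0,\cdot]=\lambda DJ_2(\bar u)$ on $\cN$. As $\chi$ is $C^2$ into $\LL^2$, the element $\ell\chi\in\cU_1$ is well defined. Put
\[
v=v_0+\ell\chi,\qquad e_i=\chi'(0)\gamma_i,\qquad \Pi=\nu\circ\chi^{-1}.
\]
This is a L\'evy triplet at $\bar u$, since $\chi$ is Lipschitz and $\int|c|^2\nu(dc)\le1$. If $\lambda$, $\Sigma$ and $\Pi$ vanish, then $\mu=0$, $v_0=0$ and $Yv=b\ne0$. So $(\lambda,v,\Sigma,\Pi)\neq0$.

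\emph{Step 3: the variational inequality.} Let $\psi=(\eta,w)$ with $\eta\in\cU_1$ and bounded $w\in\cU_2-\bar u_2$. Use the family $\{w\}$ and $\varrho=(Y\eta,1)$. By \eqref{envelope},
\[
Dj_1(c,0)[\varrho]=DJ_1(\bar u+\chi(c))[\psi]=D^2J_1(\bar u)[\chi(c),\psi]+f(c),
\]
where the last equality defines $f$. We have $f'(0)=0$, and \eqref{chain} gives $f''(0)[\gamma_i,\gamma_i]=D^3J_1(\bar u)[e_i,e_i,\psi]$. So $\ell f$ is the sum of the Gaussian and jump parts of $D(\cL J_1)(\bar u)[\psi]$. Hence
\[
\ell\big(Dj_1(\cdot,0)[\varrho]\big)=D(\cL J_1)(\bar u)[\psi]-D^2J_1(\bar u)[v_0,\psi].
\]
Next, $\psi-\varphi_0(\varrho)\in\cN$ and $D^2J_1(\bar u)[\varphi_0(\varrho),v_0]=0$. By the choice of $v_0$,
\[
\lambda Dj_2(0)[\varrho]=\lambda DJ_2(\bar u)[\psi]-D^2J_1(\bar u)[v_0,\psi].
\]
Therefore \eqref{rule} says that \eqref{gradient} is nonnegative. Taking $w=0$ gives $\bar H_{u_1}=0$. Now take $w=(u_2-\bar u_2)1_G$, where $u_2$ runs through a countable dense subset of $U$ and $G$ is any progressive set on which $\bar u_2$ is bounded. This gives the inequality in \eqref{MP}.
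\end{proof}

\begin{theorem}[Sufficient conditions]\label{thm:suff}
Let {\rm (A1)--(A3)} hold, and let a feasible pair $\bar u$ have a multiplier with $\lambda=1$. If $h$ is convex and $H(t,\cdot,\cdot,q(t))$ is convex a.e., a.s., then $\bar u$ is an equilibrium.
\end{theorem}

\begin{proof}
By \eqref{LJ}, the functional $J_2-\cL J_1$ is convex. By \eqref{MP} and \eqref{gradient}, $\bar u$ minimizes it on $\cU_1\times\cU_2$. For feasible $u$, \eqref{positive} gives $J_2(u)\ge J_2(u)-\cL J_1(u)\ge J_2(\bar u)$.
\end{proof}

\subsection{Normality}

We use the following rank condition. It is void when $\cK=\{0\}$.

\medskip
\noindent{\bf (R)} For each nonzero $e\in\cK$ there is $w\in\cU_2-\bar u_2$ with $D^2J_1(\bar u)[e,(0,w)]>0$.

\medskip
For $\bp=(\alpha,\beta)\in\R^n\times(0,\infty)$, the \emph{game $\bp$} is obtained by adding $\ip\alpha y+\beta|y|^2$ to $h_1(y)$. It also satisfies (A1)--(A3).

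\begin{theorem}\label{thm:normal}
Let {\rm (A1)--(A3)} hold.
\begin{itemize}
\item[(i)] Let $\bar u$ be feasible and satisfy {\rm (R)}. Suppose there is $\psi\in\cU_1\times(\cU_2-\bar u_2)$ such that the function $G(\eta)=DJ_1(\bar u+\eta)[\psi]$ on $\cU_1$ satisfies
\[
DG(0)=0,\qquad D^2G(0)[e,e]>0\ \text{ on }\cK\setminus\{0\},\qquad G>G(0)\ \text{ on }\cD\setminus\{0\}.
\]
Then every multiplier at $\bar u$ is normal.
\item[(ii)] For Lebesgue almost every $\bp$, every equilibrium of the game $\bp$ that satisfies {\rm (R)} has a normal multiplier.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\lambda=0$, then \eqref{gradient} gives $\cL G(0)\le0$, so $\Sigma=0$ and $\Pi=0$. Then $D^2J_1(\bar u)[v,\cdot]\le0$ on $\cU_1\times(\cU_2-\bar u_2)$. Hence $v\in\cK$, and (R) gives $v=0$. This is impossible for a multiplier.

(ii) \emph{Step 1: the null set.} Let $V(\bp)$ be the infimum of $J_2$ over the feasible pairs of the game $\bp$. A \emph{type} consists of $\hat y\in\mathbb Q^n$ and positive rationals $\varepsilon,\kappa,r$. It determines the convex cone $\mathcal P=\{(\alpha,\beta):|\alpha+2\beta\hat y|\le\varepsilon\beta\}$. We say that $(u,\bp)$ has this type if $u$ is feasible in the game $\bp$ and
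\[
V(\bp+\bp')\le J_2(u)+\kappa\beta'\qquad\text{for all }\bp'=(\alpha',\beta')\in\mathcal P\text{ with }|\bp'|<r .
\]
For a type and an open rational ball $O\subset\R^n\times(0,\infty)$ of diameter less than $r$, define
\[
F(\tilde\bp)=\inf\{J_2(u)-\kappa\beta:(u,\bp)\text{ has this type},\ \bp\in O,\ \tilde\bp-\bp\in\mathcal P\},\qquad \tilde\bp\in\R^{n+1}.
\]
Then $F(\bp)\ge V(\bp)-\kappa\beta$ on $O$, and $F$ is nonincreasing along $\mathcal P$. A real function on $\R^{n+1}$ that is nonincreasing in each coordinate is differentiable almost everywhere \cite{CC}. Since $\mathcal P$ contains a basis, this applies to $\arctan F$. We discard the exceptional sets of these countably many functions.

\emph{Step 2: nearby feasible pairs have a common type.} Let $\bar\bp$ be a remaining parameter, and let $\bar u$ be an equilibrium of the game $\bar\bp$ that satisfies (R). We use the notation of Lemma \ref{lem:rule} for this game. By (R), \eqref{hess} and truncation of $w$, the cones $\mathsf T\cC$ of all finite families do not lie in a common half-space. So one finite family has $\mathsf T\cC=\cX$. Fix it and its right inverse $P$, with $|P\gamma|\le K_0|\gamma|$. We call its variables the \emph{base variables}, and consider any larger finite family.

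The map $u(a)$ does not depend on $\bp$. Let $y_a$ be its initial state. Changing $\bp$ by $(\alpha',\beta')$ adds the projection of $\alpha'+2\beta'y_a$ on $\cX$ to $j_{1c}$, and adds $\beta'$ to $g$. By (A3), one radius $R$ serves for all $\bp$ near $\bar\bp$ and all $u_2$ in a fixed bounded set.

By continuity there are $r_0,K_1>0$, independent of the larger family, with the following property. Suppose that the base variables and $\bp-\bar\bp$ have norm at most $r_0$, and that the other variables are sufficiently small. Then, in the base variables, the derivative of $j_{1c}$ is within $1/(2K_0)$ of $\mathsf T$, and the derivatives of $g$ and $j_2$ are bounded by $K_1$.

Choose a type with $6K_0K_1\varepsilon\le1$, $|\hat y-\bar y(0)|<\varepsilon$, $\kappa=1$ and $(1+6K_0\varepsilon)r<\min(r_0,1)/2$. Decrease $r$ so that $P\gamma\in\cX\times\frac12\Delta$ whenever $|\gamma|\le6\varepsilon r$. Let $u(a)$ be feasible in the game $\bp$, with $(a,\bp)$ sufficiently close to $(0,\bar\bp)$. Let $\bp'\in\mathcal P$ with $|\bp'|<r$.

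In the game $\bp+\bp'$ we have $|j_{1c}(a)|\le3\varepsilon\beta'$ and $g(\cdot\,;a)\ge\beta'$. Hence $\gamma\mapsto\gamma-j_{1c}(a+P\gamma)$ maps the ball of radius $6\varepsilon\beta'$ into itself. At a fixed point,
\[
j_{1c}(a+P\gamma)=0,\qquad g(\cdot\,;a+P\gamma)\ge0,\qquad j_2(a+P\gamma)\le j_2(a)+\beta' .
\]
By \eqref{equiv}, $(u(a),\bp)$ has the chosen type.

\emph{Step 3: a bound on the multiplier.} Take $O\ni\bar\bp$. Since $\bar u$ is an equilibrium, $F(\bar\bp)=J_2(\bar u)-\bar\beta$. Also $F$ is differentiable at $\bar\bp$. So there is $K_2$, independent of the family, such that
\[
j_2(a)\ge F(\bp)+\beta\ge j_2(0)-K_2|\bp-\bar\bp|
\]
for all feasible $(a,\bp)$ close to $(0,\bar\bp)$.

Write $\bp-\bar\bp=\frac12\bar\beta(t^+-t^-)$ with $t^\pm\in\R_+^{n+1}$, and treat $t^\pm$ as additional coordinates of $s$. Lemma \ref{lem:rule} applies to the cost $j_2+\frac12\bar\beta K_2\sum_i(t_i^++t_i^-)$. In the new directions, \eqref{rule} reads
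\[
|b_i|\le K_2\lambda\quad(1\le i\le n),\qquad |2\ip{\bar y(0)}{b}+\mu(M_0)|\le K_2\lambda .
\]
These conditions are closed, so they survive Step 1 in the proof of Theorem \ref{thm:main}. Together with the normalization they force $\lambda>0$.
\end{proof}

\begin{remark}
If $\cK=\{0\}$ and $\cD=\{0\}$, part (i) applies with $\psi=0$. Then $\lambda=1$, only the drift remains, and \eqref{MP} is the condition given by the first-order approach. If $\cK=\{0\}$ alone, then $0$ is isolated in $\cD$ and $\Pi$ is finite. When $\cD$ is also finite, we obtain a stochastic version of the conditions of Mirrlees \cite{Mir}.
\end{remark}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] Let {\rm (A1)--(A3)} hold and let a feasible pair $\bar u$ have a normal multiplier. Then there is a leader's cost $\hat J_2$ satisfying {\rm (A1)}, with $D\hat J_2(\bar u)=DJ_2(\bar u)$, for which $\bar u$ is the unique equilibrium.
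\item[(ii)] Let $v\in\R^n$, let $\Sigma$ be a nonnegative symmetric $n\times n$ matrix, and let $\Pi$ be a measure on $\{0<|x|\le R\}$ with $\int|x|^2\Pi(dx)<\infty$. Identify vectors with constant controls. There is a game with deterministic coefficients that satisfies {\rm (A1)--(A3)} and has a unique equilibrium, at which the multipliers are exactly the positive multiples of $(1,v,\Sigma,\Pi)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Scale to $\lambda=1$ and put
\[
\hat J_2(u)=\cL J_1(u)+\E\int_0^T\ip{\bar H_{u_2}}{u_2-\bar u_2}dt+\tfrac12\|u-\bar u\|_2^2 .
\]
This cost satisfies (A1) by \eqref{LJ}, and it has the required derivative by \eqref{gradient}. It vanishes at $\bar u$. By \eqref{positive} and \eqref{MP}, it is positive at every other feasible pair.

(ii) Take $T=1$, $\xi=0$, $B_1=I$, $U=[-\frac12,\frac12]$, and let $A,B_2,C,S$ vanish. Then $Y\eta=\E\int_0^1\eta\,dt$. Let $(\kappa,\kappa_0)$ be a continuous map of $[0,1]$ onto $\{x\in\R^n:|x|\le1\}\times[0,2\pi]$. Put
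\[
L_1=\tfrac12|u_1|^2+\sin u_2\,\sin\big(\ip{\kappa(t)}{u_1}+\kappa_0(t)\big),\qquad h_1(y)=-\tfrac12|y|^2+\big((|y|^2-R^2)^+\big)^4 .
\]
The assumptions on the follower hold with $\delta=\frac12$, and
\[
J_1(\eta,0)=\tfrac12\|\eta-Y\eta\|_2^2+\big((|Y\eta|^2-R^2)^+\big)^4 .
\]
So $\bar u=0$ is feasible, $\cK=\R^n$, and $\cD$ is the closed ball of radius $R$. Thus $(v,\Sigma,\Pi)$ is a L\'evy triplet at $0$. Let $J_2=\cL J_1+\frac12\|u\|_2^2$. As in (i), the unique equilibrium is $0$, and $(1,v,\Sigma,\Pi)$ is a multiplier.

Let $(\lambda,v',\Sigma',\Pi')$ be any multiplier, with generator $\cL'$. Since $0$ is interior to $U$, we have $D(\cL'J_1)(0)=\lambda D(\cL J_1)(0)$. The gradient of $J_1(\cdot,0)$ is the linear map $\eta\mapsto\eta-Y\eta$ on $\{|Y\eta|\le R\}$. So the $u_1$-component of the identity gives $v'=Yv'$, that is, $v'$ is constant. The $u_2$-component gives
\[
\operatorname{Im}\big[e^{i\kappa_0(t)}\big(\Psi'(\kappa(t))-\lambda\Psi(\kappa(t))\big)\big]=0
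\]
for almost every $t$, and by continuity for every $t$. Here
\[
\Psi(\kappa)=i\ip v\kappa-\tfrac12\ip{\Sigma\kappa}{\kappa}+\int\big(e^{i\ip\kappa x}-1-i\ip\kappa x\big)\Pi(dx),
\]
and $\Psi'$ is the same expression for the second triplet. Hence $\Psi'=\lambda\Psi$ on the unit ball. Both functions are entire, so they agree everywhere. Uniqueness in the L\'evy--Khintchine formula \cite[Theorem 8.1]{Sato} gives $(v',\Sigma',\Pi')=\lambda(v,\Sigma,\Pi)$. In particular $\lambda>0$.
\end{proof}

Thus Gaussian terms, nonatomic measures and measures of infinite mass are all needed in Theorem \ref{thm:main}.

\section{The linear quadratic problem}

We now take the running costs of \cite[Section 4]{ZS} and keep general initial costs:
\[
J_i(u)=\frac12\E\int_0^T\big[\ip{Q_iy}{y}+\ip{S_iz}{z}+\ip{R_iu_i}{u_i}\big]dt+h_i(y(0)),\qquad i=1,2 .
\]

\noindent{\bf (L)} All coefficients are bounded and progressively measurable, and $S_1$ is deterministic and Lipschitz. The weights are symmetric, with $Q_i,S_i\ge0$ and $R_i\ge\delta I$. The functions $h_1\in C^3$ and $h_2\in C^1$ are bounded below, and $U$ is closed and convex.

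\begin{theorem}\label{thm:LQ}
Under {\rm (L)} an equilibrium exists. Every local equilibrium $\bar u$ has a multiplier, and the processes $(p,k)=-(y^v,z^v)$ and $q$ satisfy
\[
\left\{\begin{aligned}
-dp&=[Ap-B_1R_1^{-1}B_1^\top q+Ck]dt-k\,dW,\qquad p(T)=0,\\
dq&=[A^\top q+Q_1p+\lambda Q_2\bar y]dt+[C^*q+S_1k+\lambda S_2\bar z]dW,\\
q(0)&=\lambda\nabla h_2(\bar y(0))-\cL^0\nabla h_1(\bar y(0)),\\
0&\le\ip{B_2^\top q+\lambda R_2\bar u_2}{u_2-\bar u_2}\quad\text{for all }u_2\in U,\quad\text{a.e., a.s.}
\end{aligned}\right.
\]
\end{theorem}

\begin{proof}
Assumption (L) implies (A1)--(A3). Along a minimizing sequence of feasible pairs, $u_2$ is bounded in $\LL^2$. So is $u_1$, because $J_1(u_1,u_2)\le J_1(0,u_2)$. Pass to a weakly convergent subsequence.

For fixed $\eta$, the difference $J_1(u+\eta)-J_1(u)$ is the sum of a continuous affine functional of $u$ and a continuous function of $y(0)$. It is therefore weakly sequentially continuous, and the limit is feasible. The limit is an equilibrium because $J_2$ is weakly sequentially lower semicontinuous.

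The Gaussian and jump parts of $\cL_tL_1$ do not depend on $\theta$, since $L_1$ is quadratic. So $\bar H_{u_1}=0$ reads $v=R_1^{-1}B_1^\top q$, and the system is \eqref{adjoint}--\eqref{MP}.
\end{proof}

The differential equations are those of the first-order approach. The whole correction lies in the initial value $q(0)$.

\section{Application in finance}

Consider the market of \cite[Section 5]{ZS}, with bounded interest rate $r$ and bounded market price of risk $\vartheta$. Two agents share a portfolio that must deliver $\xi$ at time $T$. Their real-valued consumption rates are $c_1$ and $c_2$, and their wealth satisfies
\[
-dy=[-ry-\vartheta z+c_1+c_2]dt-z\,dW,\qquad y(T)=\xi .
\]
Let $x=y(0)-y^*$ be the deviation of the initial reserve from a benchmark $y^*$. With bounded $R_i\ge\delta$ and constants $G_i>0$, the costs are
\[
J_1=\frac12\E\int_0^TR_1c_1^2dt+\frac{x^4}4-\frac{G_1x^2}2,\qquad J_2=\frac12\E\int_0^TR_2c_2^2dt+\frac{G_2x^2}2 .
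\]
The leader prefers the benchmark, while the follower prefers either a high or a low reserve. Assumption (L) holds.

Let $d\Gamma=-r\Gamma dt-\vartheta\Gamma dW$ with $\Gamma(0)=1$, and put
\[
m=\E[\Gamma(T)\xi]-y^*,\qquad \rho_i=\E\int_0^T\Gamma^2R_i^{-1}dt .
\]
Then $x=m+\E\int_0^T\Gamma(c_1+c_2)dt$.

\begin{theorem}
Suppose that $G_1>1/\rho_1$, and put $\gamma=(G_1-1/\rho_1)^{1/2}$. Let $\xi$ satisfy the open condition
\begin{equation}\label{open}
2\rho_1|m|\Big(\gamma+\frac{|m|}{\rho_1\gamma^2}\Big)<G_2\rho_2 .
\end{equation}
Then there are exactly two equilibria:
\[
\bar c_1=\pm\frac{\gamma\,\Gamma}{\rho_1R_1},\qquad \bar c_2=-\frac{m\,\Gamma}{\rho_2R_2},\qquad \bar y(0)=y^*\pm\gamma .
\]
At each of them every multiplier is normal. For $\lambda=1$, the measure $\Pi$ is an atom at $-2\bar c_1$ with mass
\begin{equation}\label{mass}
\frac{G_2}{4\gamma^2}\mp\frac{m\rho_1}{2\gamma\rho_2}>0 .
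\end{equation}
In particular, neither equilibrium satisfies the conditions of the first-order approach.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, the unique cheapest control with $\E\int_0^T\Gamma c_i\,dt=s$ is $s\Gamma/(\rho_iR_i)$, and it costs $s^2/(2\rho_i)$. Put $w=m+\E\int_0^T\Gamma c_2\,dt$. Up to a constant, the follower minimizes $x^4/4-\gamma^2x^2/2-wx/\rho_1$. So $x$ is optimal for him exactly when
\[
w=\rho_1x(x^2-\gamma^2),\qquad |x|\ge\gamma .
\]
The leader's least cost at $(x,w)$ exceeds her cost at $(\pm\gamma,0)$ by
\[
\frac{w^2-2mw}{2\rho_2}+\frac{G_2|w|}{2\rho_1|x|}.
\]
Let $w\ne0$. If $|w|\ge2|m|$, this is positive. If $|w|<2|m|$, then $|x|-\gamma\le|w|/(2\rho_1\gamma^2)<|m|/(\rho_1\gamma^2)$, and it is positive by \eqref{open}. This identifies the equilibria.

Take $x=\gamma$; the other case is symmetric. Here $h_1''(\bar y(0))=2\gamma^2-1/\rho_1$, $\cK=\{0\}$ and $\cD=\{0,-2\bar c_1\}$. Let $\varpi$ be the mass of $\Pi$, and let $\tilde v=v+2\varpi\bar c_1$ be the uncompensated drift. The two conditions in \eqref{MP} become
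\[
R_1\tilde v+h_1''(\bar y(0))\,\Gamma\,Y\tilde v=\lambda G_2\gamma\,\Gamma,\qquad
\lambda\Big(G_2\gamma-\frac m{\rho_2}\Big)=h_1''(\bar y(0))\,Y\tilde v+\frac{2\gamma\varpi}{\rho_1}.
\]
The first gives $Y\tilde v=\lambda G_2/(2\gamma)$. The second then shows that $\varpi$ is $\lambda$ times \eqref{mass}, and \eqref{mass} is positive by \eqref{open}. If $\lambda=0$, the whole multiplier vanishes, which is excluded.
\end{proof}

The leader keeps the follower exactly indifferent between the two reserves. This is the mechanism of the static example of Mirrlees \cite{Mir}.

\section{Concluding Remarks}

Under (A1)--(A3), the multiplier of the follower's optimality constraint is a L\'evy triplet. The first-order approach keeps only its drift, and Theorem \ref{thm:sharp} shows that the other two parts cannot be dropped.

Our results do not cover nonlinear generators or constraints on the follower's control, both of which appear in the formulation of \cite{ZS}. Lemma \ref{lem:rule} applies whenever a coercive $C^3$ finite-dimensional reduction is available, but we have not proved one in those cases. We also do not know whether (R) can be removed from Theorem \ref{thm:normal}(ii). Finally, without (A2) the follower can profit from coin tosses at positive times. We expect the triplet to be replaced then by the characteristics of a semimartingale, and we leave this question open.

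\end{document}
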